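# Optimal Spectrum Learning for Hybrid Quantum Systems with an Inaccessible Continuum of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bosonic part of a hybrid quantum system is often a continuum of modes that can be neither driven nor measured. We determine, up to logarithmic factors, how precisely such a bath can be learned in total evolution time $T$ with fast, adaptive, ancilla-assisted control of the qubits. The bath is harmonic, linearly coupled, Ohmic or super-Ohmic, and of finite total weight. If it starts each experiment in vacuum, the minimax error for its Green's function at a complex frequency $z$ is $T^{-(1+h)/2}$, where $\pi h$ is the angle that the noise-free real frequencies subtend at $z$. This law interpolates between the standard quantum limit and the Heisenberg limit. Its endpoint $h=1$ gives Heisenberg-limited learning of every regular finite-parameter family of spectral densities, damping rates included. For bandwidth $W$, we also find the optimal error for the memory kernel on $[0,\tau]$, for $\tau=O(\ln T)$. When $\tau\propto\ln T$, the standard quantum limit can be beaten by a power of $T$ if and only if $W\tau<(2/\pi)\ln T$. We prove the corresponding law for the susceptibility of warm baths with unknown occupations, and extend the Green's function upper bounds to gapped interacting environments with bounded coupling.

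*Introduction—.* Qubits coupled to bosonic modes describe electrons in a vibrating lattice, atoms in a lossy cavity, and circuits attached to transmission lines. In many of these systems the modes form a continuum that an experiment cannot address. The object to be learned is then a spectral density, and the qubits are the only handle on it.

Repeating short experiments for a total time $T$ gives error $T^{-1/2}$, the standard quantum limit (SQL). Coherent control reaches the Heisenberg limit $T^{-1}$ for qubit, bosonic and fermionic Hamiltonians [2–4]. Zhang, Lin, Narang and Luo [1] treated spin-boson Hamiltonians and proposed spectrum learning as an application. Their protocol prepares, rotates and measures the modes, so a continuous spectrum must first be replaced by finitely many accessible ones.

For a true continuum one might expect the SQL. Markovian noise rates do not admit Heisenberg scaling in time [5,6], and standard noise spectroscopy infers spectra from decay rates [7]. The strongest learning guarantees we know for non-Markovian Gaussian baths are those of Montañà-López *et al.* [8], who use simpler controls than we do. They learn derivatives of the memory kernel from $\tilde O(\epsilon^{-2})$ samples. For Lorentzian pseudomodes they obtain Heisenberg scaling at zero damping and a damping-dependent crossover otherwise.

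A bath also imprints coherent phases on a probe [9]. In the work closest to our Theorem 1, Wu *et al.* [10] showed, for rotating-wave couplings, that a probe–reservoir bound state makes the error in a spectral parameter keep decreasing with time. General frameworks for metrology under correlated noise are available [11], but to our knowledge the optimal rate for learning a continuous spectrum was unknown.

Here we find that rate for the Green's function and the memory kernel, with matching upper and lower bounds. The Green's function can be measured at the Heisenberg limit at real frequencies where the bath has no noise. At noisy frequencies it can be probed at the SQL. Analytic continuation combines the two kinds of data, and we prove that no quantum protocol does better. The continuation step follows classical ideas from optimal recovery [12].

*Hybrid spectrum learning—.* We take the Hamiltonian of Ref. [1],

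$$H=\sum_{a=1}^M E_a(\xi_a+B_a)+\sum_n\omega_nb_n^\dagger b_n,\qquad B_a=\sum_n\lambda_a^n(b_n+b_n^\dagger),\tag{1}$$

and allow the sum over modes to be an integral. The $E_a$ are distinct, known, non-identity Pauli strings of any weight. The $\lambda_a^n$ are real and $|\xi_a|\le1$. The spectral measure $\mu_{ab}=\sum_n\lambda_a^n\lambda_b^n\delta_{\omega_n}$ has density $J_{ab}$ in the continuum. It defines the memory kernel, the Green's function and the susceptibility:

$$C(t)=\int e^{-i\omega t}d\mu(\omega),\qquad G(z)=\int\frac{d\mu(\omega)}{\omega-z},\qquad \chi(z)=G(z)+G(-z).\tag{2}$$

We assume

$$\mu_{aa}([0,\omega])\le\min\{\omega^2,1\}\quad\text{for all }\omega\ge0.\tag{3}$$

Thus the bath is Ohmic or super-Ohmic and has finite weight. No gap, smoothness or bound on the number of modes is needed.

The learner may apply arbitrary instantaneous operations to the qubits and to ancillas, adaptively, on a time grid as fine as it likes. It never acts on the bosons. The bath starts in vacuum unless stated otherwise. A *reset* returns it to its initial state between experiments at no cost. All guarantees hold with probability at least $2/3$.

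Let $\theta$ range over a compact subset of a Euclidean space. We call a family $\mu_\theta$ *regular* if it obeys Eq. (3), is one-to-one, and is continuously differentiable in total variation near that set, with injective derivative.

**Theorem 1.** *Fix $x<0$. Under Eqs. (1) and (3), there is an algorithm $\mathcal A$ that estimates all $\xi_a$ and all $G_{ab}(x)$ to error $\epsilon$, such that:*

1. *$\mathcal A$ takes total evolution time $\epsilon^{-1}\mathrm{poly}(M,\ln\epsilon^{-1})$ and uses $\mathrm{poly}(M,\ln\epsilon^{-1})$ measurements.*
2. *$\mathcal A$ needs no reset. If resets are available, it tolerates state preparation and measurement (SPAM) errors of small constant size.*
3. *The same guarantees hold for the parameter $\theta$ of any known regular family, with constants depending on the family.*

The remaining theorems concern one coupling, $M=1$, and allow resets. The learner knows a set $K\subseteq[0,\infty)$ that contains the support of $\mu$. We take $K$ to be a nonempty finite union of closed intervals of positive length. The choice $K=[0,\infty)$ carries no information. For $\operatorname{Im}z>0$, let

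$$h_K(z)=\frac1\pi\int_{\mathbb R\setminus K}\frac{\operatorname{Im}z}{|x-z|^2}\,dx ,\tag{4}$$

and set $h_K=1$ on $\mathbb R\setminus K$. This is the harmonic measure of the *quiet* frequencies $\mathbb R\setminus K$, and $\pi h_K(z)$ is the angle that they subtend at $z$.

The *minimax error* is the smallest error that a protocol of total time $T$ can guarantee for every $\xi$ and every $\mu$ on $K$ obeying Eq. (3). The notation $\tilde\Theta$ hides powers of $\ln T$ and constants that depend on the fixed quantities.

**Theorem 2.** *Fix $z\notin K\cup\{0\}$ with $\operatorname{Im}z\ge0$. The minimax error for $G(z)$ is*

$$\tilde\Theta\big(T^{-[1+h_K(z)]/2}\big).\tag{5}$$

*One protocol, independent of $z$, attains the upper bound.*

**Theorem 3.** *Let $K=[0,W]$ and $0\le\tau\le c\ln T$, with $W$ and $c$ fixed. Put $s=\pi W\tau/(2\ln T)$. The minimax error for $C$, in the supremum norm on $[0,\tau]$, is*

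$$\tilde\Theta\big(T^{-1+\psi(s)}\big),\qquad \psi(s)=\begin{cases}\dfrac{\arcsin\sqrt s+\sqrt{s(1-s)}}{\pi},&s\le1,\\[2mm] 1/2,&s\ge1.\end{cases}\tag{6}$$

Call a bath *warm* if its modes start in a product of thermal states with unknown occupations $n(\omega)\le\bar n(1+1/\omega)$, for a fixed $\bar n>0$. This includes equilibrium at every temperature up to $\bar n$.

**Theorem 4.** *For warm baths, fix $z\notin K\cup(-K)\cup\{0\}$ with $\operatorname{Im}z\ge0$. The minimax error for $\chi(z)$ is given by Eq. (5) with $K$ replaced by $K\cup(-K)$. If $K$ is bounded, the parameter of any regular family supported on $K$ can be learned to error $\tilde O(1/T)$.*

**Theorem 5.** *Replace the bosons by any environment prepared in a nondegenerate ground state $|\Phi\rangle$ of energy zero, with a known gap $m>0$. Assume $\|B\|\le1$ and $\langle\Phi|B|\Phi\rangle=0$. Let $\mu$ be the spectral measure of the environment's Hamiltonian in the vector $B|\Phi\rangle$. Then Theorem 1 and the upper bound of Theorem 2 hold with $K=[m,\infty)$, without assuming Eq. (3).*

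All our lower bounds also cover entangled parallel copies of the device, as in the distributed sensing scheme of Ref. [1], with $T$ summed over the copies. We describe the protocols next and give complete proofs in the Supplementary Material.

*Learning at quiet frequencies—.* Random unitary transformations (RUT) [1,2] reshape Eq. (1), in the interaction picture, into $S(t)\otimes[\xi+B(t)]$. Here $S(t)$ is any ancilla operator of norm at most one, and $B=(B_a\pm B_b)/2$. Ramsey interferometry against $S=0$ measures the amplitude $A(t)$ for the ancilla and the bath to return to their initial state.

We choose $S$ so that $A(t)\approx e^{-iEt}$ up to times beyond $1/\epsilon$. Robust frequency estimation (RFE) [3,13] then finds $E$ at the Heisenberg limit. Three choices suffice, each with a logarithmically small coupling $g$.

(i) For $S=\pm g$, we have $E=\pm g\xi-g^2G(0)$. This determines $\xi$, which we then cancel.

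(ii) For $x=-\Delta<0$, the ancilla emulates an oscillator of frequency $\Delta$ in its ground state. The ground energy of the coupled system is given by the standard formula [14]

$$E(g^2)=\frac1{2\pi}\int_0^\infty\ln\Big[1-\frac{2g^2\Delta\,\chi(iy)}{\Delta^2+y^2}\Big]dy=-g^2G(-\Delta)+O(g^4).\tag{7}$$

Extrapolation from logarithmically many values of $g$ removes the higher orders. A ground-state probe has no energy to emit and a vacuum bath has none to supply, so the absence of a gap costs only logarithms.

(iii) For $x>0$ outside $K$, the choice $S(t)=g\cos xt$ gives $E=-g^2\chi(x)/4$. Together with (ii), this determines $G(x)$.

*Learning at complex frequencies—.* Short experiments with a probe qubit estimate $G$ just above any point of the real axis at the SQL. We collect both kinds of data at polylogarithmically many points and output any admissible measure $\hat\mu$ that fits them.

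Near the real axis, $G-\hat G$ is then of size $T^{-1}$ at quiet frequencies and $T^{-1/2}$ at noisy ones. Its logarithmic modulus is subharmonic, which gives Eq. (5). A contour integral around $[0,W]$ gives Eq. (6).

*Optimality—.* We prove that no protocol can reliably distinguish two baths whose Green's functions differ on the real axis by less than a constant times $\max\{1/T,\sqrt{J(x)/T}\}$. The proof writes the noise causally in terms of fresh vacuum modes. It then uses a discrete form of the orthogonality behind the quantum Itô isometry [15].

For a band $[a,b]$, the hardest perturbation is, up to logarithms,

$$\delta G(z)=\frac1T\sin\Big(\frac{\ln T}{2\pi}\ln\frac{z-b}{z-a}\Big).\tag{8}$$

It saturates both levels at once. Its memory kernel is built from Coulomb wave functions, and their turning point is the transition at $W\tau=(2/\pi)\ln T$.

*Examples—.* The spectrum-learning example of Ref. [1] is a damped cavity with

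$$J(\omega)=\frac{\eta\,\omega}{(\omega^2-\Omega^2)^2+\gamma^2\omega^2},\qquad\omega\ge0.\tag{9}$$

Let $(\eta,\Omega,\gamma)$ range over a compact box of positive values on which Eq. (3) holds. The coefficients of the polynomial $\omega/J(\omega)$ determine the parameters smoothly, so the family is regular. Theorem 1 therefore learns all three parameters at the Heisenberg limit, including the damping rate, with no discretization and no access to the modes. This does not conflict with the Markovian bounds, because white noise has no quiet frequencies.

| Bath | $K$ | Target | Optimal error, up to logarithms |
|---|---|---|---|
| Vacuum | $[0,\infty)$ | $\eta,\Omega,\gamma$ in Eq. (9) | $T^{-1}$ |
| Vacuum | $[0,\infty)$ | $G(re^{i\varphi})$, $0<\varphi\le\pi$ | $T^{-1/2-\varphi/2\pi}$ |
| Vacuum | $[0,\infty)$ | $G(iy)$, $y>0$ | $T^{-3/4}$ |
| Vacuum | $[0,W]$ | $C$ on a fixed $[0,\tau]$ | $T^{-1}e^{\sqrt{(2/\pi)W\tau\ln T}}$ |
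| Warm | $[0,\infty)$ | $\chi(iy)$, $y>0$ | $T^{-1/2}$ |
| Warm | $[0,W]$ | $\chi(x)$, $x>W$ | $T^{-1}$ |

The fourth row has an operational meaning, since errors in $C$ bound errors in the predicted qubit dynamics [16]. On a fixed time window, the kernel of a band-limited vacuum bath can be learned in time $\epsilon^{-1-o(1)}$ without any ansatz. All the rates are worst-case. An isolated mode can allow faster ones [17].

*Discussion—.* For a continuum of modes, the SQL and the Heisenberg limit are the two ends of one law, and an angle in the complex frequency plane selects the exponent.

Several restrictions remain. The controls are ideal and their rate grows polynomially with $T$. We have not optimized the logarithms or the dependence on $M$. The lower bound in Theorem 4 uses the freedom in the occupations, so it does not settle the case of exact equilibrium at a known temperature. We prove no matching lower bound for the class in Theorem 5, and gapless interacting environments remain open.

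## References

[1] L. Zhang, Z.-X. Lin, P. Narang, and D. Luo, arXiv:2502.20373.

[2] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, Phys. Rev. Lett. **130**, 200403 (2023).

[3] H. Li, Y. Tong, T. Gefen, H. Ni, and L. Ying, npj Quantum Inf. **10**, 83 (2024).

[4] A. Mirani and P. Hayden, arXiv:2403.00069.

[5] R. Demkowicz-Dobrzański, J. Czajkowski, and P. Sekatski, Phys. Rev. X **7**, 041009 (2017); S. Zhou, M. Zhang, J. Preskill, and L. Jiang, Nat. Commun. **9**, 78 (2018).

[6] J. W. Gardner *et al.*, arXiv:2501.03364; A. J. Brady *et al.*, arXiv:2604.14298.

[7] G. A. Álvarez and D. Suter, Phys. Rev. Lett. **107**, 230501 (2011); A. Zwick, G. A. Álvarez, and G. Kurizki, arXiv:1507.03281.

[8] J. A. Montañà-López, A. Elben, J. Choi, and R. Trivedi, arXiv:2511.16772 (version of December 2026).

[9] G. A. Paz-Silva, L. M. Norris, and L. Viola, Phys. Rev. A **95**, 022121 (2017); Y.-X. Wang and A. A. Clerk, Nat. Commun. **12**, 6528 (2021).

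[10] W. Wu, S.-Y. Bai, and J.-H. An, Phys. Rev. A **103**, L010601 (2021); W. Wu, Z. Peng, S.-Y. Bai, and J.-H. An, Phys. Rev. Applied **15**, 054042 (2021).

[11] A. Altherr and Y. Yang, arXiv:2103.02619; S. Kurdziałek, F. Albarelli, and R. Demkowicz-Dobrzański, arXiv:2410.01881; Z. Mann, N. Cao, R. Laflamme, and S. Zhou, arXiv:2503.07745.

[12] D. L. Donoho, Ann. Statist. **22**, 238 (1994); L. N. Trefethen, BIT Numer. Math. **60**, 901 (2020); Y. Grabovsky and N. Hovsepyan, Commun. Pure Appl. Math. **74**, 140 (2021).

[13] S. Kimmel, G. H. Low, and T. J. Yoder, Phys. Rev. A **92**, 062315 (2015).

[14] G. W. Ford, J. T. Lewis, and R. F. O'Connell, Phys. Rev. Lett. **55**, 2273 (1985).

[15] R. L. Hudson and K. R. Parthasarathy, Commun. Math. Phys. **93**, 301 (1984).

[16] F. Mascherpa, A. Smirne, S. F. Huelga, and M. B. Plenio, Phys. Rev. Lett. **118**, 100401 (2017).

[17] Y.-N. Fang, X. Xiao, C.-P. Sun, W. Yang, and N. Zhao, arXiv:1807.02644.

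[18] L. N. Trefethen, *Approximation Theory and Approximation Practice* (SIAM, 2013).

[19] R. P. Feynman and F. L. Vernon, Ann. Phys. **24**, 118 (1963).

[20] T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1966).

---

# Supplementary Material

Throughout, $L=\ln T$, $T$ is large, and $c$ denotes a small positive constant that may change between uses. The grid spacing is $t_0$.

The *noise spectrum* $\sigma$ is defined by $\langle B(t)B(0)\rangle=\int e^{-i\omega t}d\sigma$, and we write $G_\sigma(z)=\int d\sigma/(\omega-z)$. In vacuum, $\sigma=\mu$.

For $0<\omega_0\le1$, integration by parts in Eq. (3) gives

$$\int\frac{d\mu}{\omega}\le2,\qquad\int_{\omega\le\omega_0}\frac{d\mu}{\omega}\le2\omega_0,\qquad\int_{\omega>\omega_0}\frac{d\mu}{\omega^2}\le1+2\ln\frac1{\omega_0}.\tag{S1}$$

## Random unitary transformations with an unbounded bath

Let $B=(B_a\pm B_b)/2$ and $\xi=(\xi_a\pm\xi_b)/2$, using only the plus sign when $a=b$. The spectral measure $\mu^\pm$ of $B$ is at most $(\mu_{aa}+\mu_{bb})/2$, so it obeys Eq. (3). For $a\ne b$ we have $\mu_{ab}=\mu^+-\mu^-$. It therefore suffices to learn these scalar measures.

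**Lemma 1.** *Let $S(t)$ be Hermitian on a finite-dimensional ancilla, with norm at most one and Lipschitz constant $\kappa$. Let $\hat\xi\in[-1,1]$ be known, and let $V(t)$ be the propagator of $S(t)\otimes[\xi-\hat\xi+B(t)]$. Using evolution time $t$ and spacing $t_0=1/\mathrm{poly}(M,\kappa,t,1/\zeta)$, the learner can prepare $V(t)|\phi,\mathrm{vac}\rangle$ to trace distance $\zeta$, for any ancilla state $\phi$.*

*Proof.* Start the qubits in $|0\cdots0\rangle$. In the step beginning at $t_j$, choose independently and uniformly an index $e\in\{a,b\}$, a number $r\in[-1,1]$, and a Pauli string $P$ commuting with $E_e$.

Let $U_e$ map $|0\cdots0\rangle$ to an eigenvector of $E_e$ whose eigenvalue is the sign of $B_e$ in $B$. Let $P_e$ be a Pauli operator anticommuting with $E_e$. Let $\Pi$ be the spectral projector of $S(t_j)$ on $(-\infty,r]$, so that $\mathbb E(1-2\Pi)=S(t_j)$. Put

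$$F=[P_e\otimes\Pi+1\otimes(1-\Pi)]\,PU_e .$$

Apply $F$, evolve for time $t_0$, and apply $F^\dagger$ followed by $e^{i\hat\xi S(t_j)t_0}$.

Averaging over $P$ removes every string except $E_e$. Hence, on $|0\cdots0\rangle$, the mean first-order generator of the step is $S(t_j)\otimes[\xi-\hat\xi+B(t)]$.

Let $\psi_j$ be the ideal state at time $t_j$, and let $\hat N$ be the boson number. We have $\|B_a(t)\varphi\|\le2\|(\hat N+1)^{1/2}\varphi\|$ for every vector $\varphi$. Along the ideal evolution,

$$\frac d{dt}\langle(\hat N+2)^2\rangle=O\big(\langle(\hat N+2)^2\rangle^{3/4}\big),$$

so $\|(\hat N+2)\psi_j\|=O((1+t)^2)$.

Apply Duhamel's formula twice, with the Hamiltonians acting directly on $\psi_j$. It shows that the averaged step operator maps $\psi_j$ to $\psi_{j+1}$ with error $O(t_0^2(M^2+\kappa)(1+t)^2)$. The averaged steps are contractions and the random choices are independent. The mean final vector is therefore within $\beta=O(t_0(M^2+\kappa)(1+t)^3)$ of the ideal one. By convexity, the fidelity of the actual mixed state is at least $1-2\beta$. ∎

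We take $t_0$ small enough that this error, and the rounding of durations to the grid, are negligible.

Replace $S$ by $|1\rangle\langle1|\otimes S$, with a control qubit in $|+\rangle$. Measuring that qubit gives $\pm1$ variables whose means are the real and imaginary parts of

$$A(t)=\langle\phi,\mathrm{vac}|V(t)|\phi,\mathrm{vac}\rangle .$$

A static probe with coupling $S$ and Hamiltonian $H_p$, where $H_p\phi=0$, corresponds to $S(t)=e^{iH_pt}Se^{-iH_pt}$.

We use RFE [3,13] in the following form. Suppose that $|E|\le1$ and that these means are within $1/10$ of the real and imaginary parts of $e^{-iEt}$ for all $t\le t_*$. Take $O(\ln(p^{-1}\ln t_*))$ samples at each time $t=2^j\le t_*$. With probability $1-p$, they determine every $2^jE$ modulo $2\pi$ to within $\pi/4$. Each estimate selects the correct branch of the next, so $E$ is found to error $O(1/t_*)$.

## Extrapolation from Chebyshev nodes

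**Lemma 2.** *Let $f$ be analytic with $|f|\le F_0$ on $|u|\le6$. Suppose its values at the $n$ zeros of the Chebyshev polynomial of degree $n$ are known to error $\beta$. Then the polynomial interpolating these data approximates $f$ to error $O(n(\beta+3^{-n}F_0))$ within distance $n^{-2}$ of $[-1,1]$.*

*Proof.* The Taylor polynomial of degree $n-1$ approximates $f$ to $O(3^{-n}F_0)$ on $|u|\le2$. The Lebesgue constant of the nodes is $O(n)$ [18]. By Bernstein's inequality, a polynomial of degree below $n$ is at most $|u+\sqrt{u^2-1}|^n$ times its maximum on $[-1,1]$. This factor is $O(1)$ in the stated region. Apply both bounds to the difference of the interpolant and the Taylor polynomial. ∎

We also need a consequence. Suppose $\Phi(0)=0$ and $\Phi$ is analytic with $|\Phi|\le1$ on $|u|\le4u_0$. The nodes of $[0,u_0]$ are all at least $u_0/(4n^2)$. Applying Lemma 2 to $\Phi(u)/u$ shows that values of $\Phi$ at these nodes, known to error $\beta$, give

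$$\Phi'(0)\ \text{ to error }\ O\big(n^3(\beta+3^{-n})/u_0\big).\tag{S2}$$

## Heisenberg-limited estimation at quiet frequencies

**Proposition 1.** *Let $0<\epsilon,\delta,p\le1/3$ and $X=\ln(1/\epsilon)/(\delta p)$. Suppose $x$ is real, $\delta\le|x|\le1/\delta$ and $\operatorname{dist}(x,K)\ge\delta$. For a vacuum bath, $\xi$ and $G(x)$ can be estimated to error $\epsilon$, with failure probability $p$ and without reset. The cost is $\mathrm{poly}(X)$ measurements and time $\mathrm{poly}(X)/\epsilon$.*

*Proof.* Let $t_*=X^k/\epsilon$ for a large constant $k$, so that $\ln t_*=O(X)$. The number $N$ of experiments below is polynomial in $X$, with degree independent of $k$. Set $\zeta=c(p/N)^2$. We show that each experiment, started in vacuum, satisfies

$$|A(t)-e^{-iEt}|=O(\zeta)\qquad(t\le t_*).\tag{S3}$$

*(i) The spin coefficient.* For $S=\pm g$, the exact amplitude is

$$A(t)=\exp\Big[-it\Big(\pm g\xi-g^2\!\int\frac{d\mu}\omega\Big)-g^2\!\int\frac{1-e^{-i\omega t}}{\omega^2}\,d\mu\Big].$$

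By Eq. (S1) with $\omega_0=1/t_*$, the last integral is $O(\ln t_*)$. So Eq. (S3) holds for $g^2=c\zeta/\ln t_*$, and the difference of the two frequencies gives $\xi$ to error $O(1/(gt_*))$.

Run this step with a larger $k$, to reach error $\zeta/t_*$ for the $t_*$ used below. Cancel the estimate by Lemma 1. The residue changes later amplitudes by at most $\zeta$, so we may now set $\xi=0$.

*(ii) Negative frequencies.* Let $x=-\Delta$. Remove the modes below $\omega_0=t_*^{-2}$. Their weight is at most $\omega_0^2$. By Duhamel's formula, removing them changes $A(t)$ by at most $t_*\omega_0=1/t_*$. It changes $G(x)$ by at most $\omega_0^2/\delta$.

Assume for now that finitely many modes remain. Consider

$$H_g=\Delta a^\dagger a+\sum_n\omega_nb_n^\dagger b_n+g\,qB,\qquad q=a+a^\dagger .$$

Let $\mathsf K_g$ be the matrix of squared frequencies of this quadratic Hamiltonian. A Schur complement gives

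$$\frac{\det(\mathsf K_g+y^2)}{\det(\mathsf K_0+y^2)}=1-g^2w(y),\qquad w(y)=\frac{2\Delta\,\chi(iy)}{\Delta^2+y^2}.$$

Equation (S1) gives $0\le\chi(iy)\le4$. Hence $w\le8/\delta$ and $\int_0^\infty w\,dy\le4\pi$, and $\mathsf K_g>0$ when $g^2<\delta/8$.

The ground energy is $\frac12\operatorname{Tr}(\mathsf K_g^{1/2}-\mathsf K_0^{1/2})$. The identity

$$\int_0^\infty\ln\frac{\alpha^2+y^2}{\beta^2+y^2}\,dy=\pi(\alpha-\beta)$$

turns it into Eq. (7). As a function of $u=g^2$, the energy is analytic and bounded by one on $|u|\le\delta/16$. Moreover,

$$E'(0)=-\frac1{2\pi}\int_0^\infty w\,dy=-G(-\Delta).$$

Let $\Psi$ be the ground state. Commuting annihilation operators through $H_g$ gives the pull-through identities

$$a\Psi=-g(H_g-E+\Delta)^{-1}B\Psi,\qquad b_n\Psi=-g\lambda_n(H_g-E+\omega_n)^{-1}q\Psi .$$

They imply $\|q\Psi\|\le1+2g\|B\Psi\|/\Delta$ and $\|B\Psi\|\le1+4g\|q\Psi\|$. For $g\le\delta/8$, both norms are therefore at most $2$.

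By the same identities and Eq. (S1), the mean total number of quanta in $\Psi$ is $O(g^2(\delta^{-2}+\ln t_*))$. For

$$g^2\le u_0:=\frac{c\zeta^2}{\delta^{-2}+\ln t_*},$$

we obtain $\|\Psi-|0,\mathrm{vac}\rangle\|\le\zeta$, after fixing the phase of $\Psi$.

The actual probe uses $S=gq_d$, where $q_d$ is $q$ compressed to the lowest $d$ levels. Let $H_{g,d}$ be $H_g$ with $q$ replaced by $q_d$. It leaves those levels invariant. With $\hat n=a^\dagger a$, the Cauchy–Schwarz inequality gives

$$\|(H_{g,d}-E)\Psi\|\le2g\,\big\langle(\hat n+1)^2\mathbf 1_{\hat n\ge d-1}\big\rangle^{1/4}\langle B^4\rangle^{1/4}.$$

Since $\Psi$ is a centered Gaussian state, $\langle B^4\rangle=3\langle B^2\rangle^2\le48$. The probe's Husimi distribution is a centered Gaussian with $\mathbb E|\alpha|^2\le2$, so

$$\langle(8/7)^{\hat n+1}\rangle=\mathbb E\,e^{|\alpha|^2/8}\le\sqrt2 .$$

The residual is thus exponentially small in $d$. Some $d=O(\ln t_*)$ makes it at most $\zeta/t_*$, while $\|S\|\le2g\sqrt d\le1$. So $\Psi$ is an approximate eigenvector close to the initial state, and Eq. (S3) follows.

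For a general measure, round the frequencies up to a fine grid and discard a remote tail. This preserves Eq. (3). In the limit, $C(t)$ converges pointwise and $E$ converges by dominated convergence. The amplitude also converges, because the Wick expansion of its Dyson series depends only on $C$ and is dominated by $\sum_jt^{2j}/(2^jj!)$. The bounds therefore pass to the limit.

Now use RFE at $n=\lceil\ln t_*\rceil$ nodes in $[0,u_0]$. Equation (S2) gives $G(x)$ to error $O(n^3/(u_0t_*))$, which is below $\epsilon$ for large $k$.

*(iii) Positive frequencies.* For $S(t)=g\cos xt$,

$$\ln A(t)=-g^2\int_0^t\!dt_1\int_0^{t_1}\!dt_2\,\cos(xt_1)\cos(xt_2)\,C(t_1-t_2).$$

For one frequency $\omega$, the inner integral is

$$\frac12\sum_\pm\frac{e^{\pm ixt_1}-e^{-i\omega t_1}}{i(\omega\pm x)} .$$

In the outer integral, every nonconstant term oscillates at a frequency of modulus at least $\delta$. Hence

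$$\ln A(t)=\frac{ig^2t}4\chi(x)+O(g^2/\delta^2).\tag{S4}$$

Taking $g=c\zeta\delta$ gives Eq. (S3). RFE estimates $\chi(x)$, and $G(x)=\chi(x)-G(-x)$.

*Resets and SPAM.* Equation (S3) implies

$$\big\|V(t)|\phi,\mathrm{vac}\rangle-e^{-iEt}|\phi,\mathrm{vac}\rangle\big\|=O(\sqrt\zeta).$$

Each experiment is thus close to an ideal one that leaves the bath in vacuum. Replace the experiments by ideal ones in chronological order. The failure probability changes by $O(N\sqrt\zeta)\le p/2$, so no reset is needed. If resets are used, a small constant shift of each outcome probability is absorbed by the tolerance of RFE. ∎

**Proof of Theorem 1.** Apply Proposition 1 to the $O(M^2)$ scalar measures, with $K=[0,\infty)$ and $p=c/M^2$. This proves items 1 and 2.

For item 3, let $x_1,x_2,\ldots$ be dense in $[-2,-1]$. We claim that, for some $r$,

$$\max_{j\le r}\|G_\theta(x_j)-G_{\theta'}(x_j)\|\ge|\theta-\theta'|/r\quad\text{for all }\theta,\theta'.$$

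Otherwise, choose a violating pair for each $r$. Pass to a subsequence along which both points and the unit vector joining them converge. A finite signed measure on $[0,\infty)$ whose Stieltjes transform vanishes on $[-2,-1]$ is zero, by analyticity and Stieltjes inversion. If the two limits differ, this contradicts injectivity of the family. If they coincide, it contradicts injectivity of its derivative.

It remains to estimate $G$ at $x_1,\ldots,x_r$ and output the best-fitting $\theta$. ∎

## Estimation near noisy frequencies

**Proposition 2.** *Let $z=x+iy$ with $0<y\le1$, and let $\sigma$ have total weight $O(1)$. With resets, $G_\sigma(z)-\xi^2/z$ can be estimated to error $\epsilon$, with failure probability $p$, in time $\epsilon^{-2}\mathrm{poly}(\ln(1/\epsilon),1/y,1/p)$.*

*Proof.* Use a probe qubit in $|0\rangle$ with

$$S(t)=g\big(e^{ixt}|0\rangle\langle1|+e^{-ixt}|1\rangle\langle0|\big).$$

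Its amplitude $A_\ell(g)$ after time $\ell$ is even and entire in $g$. Wick's theorem bounds $|A_\ell(g)-1|$ by $\exp[O(|g|\ell+|g|^2\ell^2)]-1$. The coefficient of $g^2$ is

$$-\int_0^\ell(\ell-t)\,e^{ixt}\big[\langle B(t)B(0)\rangle+\xi^2\big]dt .$$

Draw $\ell$ with density $ye^{-y\ell}$. Discard it if it exceeds $\ell_*$, a large constant times $y^{-1}\ln(1/(\epsilon y))$. The function

$$\Phi(u)=\mathbb E\big[(A_\ell(\sqrt u)-1)\mathbf 1_{\ell\le\ell_*}\big]$$

is analytic and bounded by one for $|u|\le c/\ell_*^2$. Since $\int_t^\infty(\ell-t)ye^{-y\ell}d\ell=e^{-yt}/y$, we have

$$\Phi'(0)=\frac iy\Big[G_\sigma(z)-\frac{\xi^2}z\Big]$$

up to an error below $\epsilon/2$. Estimate $\Phi$ at the nodes by sample means and apply Eq. (S2). ∎

In vacuum, Proposition 1 supplies $\xi$, so this gives $G(z)$ at the same cost.

## Upper bounds in Theorems 2 and 3

Set $\delta=L^{-2}$, $n=\lceil L\rceil$ and $y_0=\delta/(24n^2)$. Define

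$$I=[-1/\delta,1/\delta],\qquad Q=\{x\in I:\operatorname{dist}(x,K\cup\{0\})\ge\delta\}.$$

Below, $\Lambda$ denotes a polynomial in $L$.

Cover $Q$ by $O(\delta^{-2})$ intervals of half-length $\delta/24$, centered in $Q$. Apply Proposition 1, with $\delta/2$ in place of $\delta$, at the $n$ Chebyshev nodes of each.

Cover $I+iy_0$ by $O(1/(\delta y_0))$ horizontal intervals of half-length $y_0/12$. Apply Proposition 2 at the $n$ nodes of each.

There are polynomially many nodes in $L$. With total time $T$ and probability $2/3$, all estimates of the first kind have error at most $\Lambda/T$, and all those of the second kind have error at most $\Lambda/\sqrt T$.

Output any $\hat\mu$ on $K$ that obeys Eq. (3) and matches the estimates within these errors. The constraints are linear, and the true measure satisfies them. Let $f=G-\hat G$. Then $|f(z)|\le2/\operatorname{dist}(z,K)$. Lemma 2 on each interval gives, after enlarging $\Lambda$,

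$$|f|\le\begin{cases}\Lambda/T&\text{within distance }y_0\text{ of }Q,\\ \Lambda/\sqrt T&\text{on }I+iy_0,\\ \Lambda&\text{on }\operatorname{Im}z\ge y_0.\end{cases}\tag{S5}$$

Write $\mathrm{hm}_A$ for the harmonic measure of $A\subset\mathbb R$ in the upper half-plane. For $\operatorname{Im}z>y_0$, subharmonicity of $\ln|f|$ gives

$$\ln|f(z)|\le\ln\Lambda-\frac L2\big[\mathrm{hm}_Q(z-iy_0)+\mathrm{hm}_I(z-iy_0)\big].$$

Suppose that

$$\operatorname{Im}z\ge0,\qquad|z|\le L,\qquad\operatorname{dist}(z,K\cup\{0\})\ge1/L.\tag{S6}$$

Each harmonic measure is a signed sum of $O(1)$ angles, one for each endpoint. Moving an endpoint by $\delta$, removing $(-\delta,\delta)$, shifting $z$ by $y_0$, and discarding $|x|>1/\delta$ each change it by $O(\delta L)=O(1/L)$. The bracket is therefore $1+h_K(z)+O(1/L)$.

If instead $\operatorname{Im}z\le y_0$, then $\operatorname{Re}z\in Q$ and the first line of Eq. (S5) applies. Throughout the region (S6), we conclude that

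$$|f(z)|\le\Lambda\,T^{-[1+h_K(z)]/2}.\tag{S7}$$

This proves the upper bound in Theorem 2.

Now let $K=[0,W]$. We may assume that $\tau L$ exceeds a large constant, since increasing $\tau$ to that value changes $L\psi(s)$ by $O(1)$. Put

$$y=\max\Big\{\frac1L,\ \frac W2\sqrt{\frac{\max(1-s,0)}s}\Big\}.$$

Take the rectangle with corners $W/2\pm(y+W)\pm iy$. Its upper half lies in the region (S6).

From any point of this upper half, $[0,W]$ subtends an angle at most $2\arctan(W/2y)$. On the top side, the angle is largest at the center. On the vertical sides, it is at most $2\arcsin[W/(2y+2W)]$, which is smaller. The lower half is covered by $f(\bar z)=\overline{f(z)}$.

For $0\le t\le\tau$, Cauchy's formula now gives

$$|C(t)-\hat C(t)|=\frac1{2\pi}\Big|\oint f(z)e^{-izt}dz\Big|\le\frac\Lambda T\exp\Big[\tau y+\frac L\pi\arctan\frac W{2y}\Big].$$

For our choice of $y$, the exponent is at most $L\psi(s)+O(1)$. This proves the upper bound in Theorem 3. ∎

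## A limit on all adaptive protocols

**Lemma 3.** *Let a qubit couple through $Z\otimes B$ to one of two centered stationary Gaussian baths, with bounded integrable noise densities $\sigma_0$ and $\sigma_1$. Put $f=G_{\sigma_1}-G_{\sigma_0}$. Suppose that, for almost every real $x$,*

$$|f(x+i0)|\le\frac1{50}\max\Big\{\frac1T,\ \sqrt{\frac{\min(\sigma_0(x),\sigma_1(x))}T}\Big\}.\tag{S8}$$

*Then the outputs of any protocol of total time $T$ differ by at most $1/5$ in total variation. Ancillas, adaptivity, resets and entangled copies are allowed.*

*Proof.* Purify the protocol and keep all measurement results in registers that are never overwritten. Model a reset as a switch to an unused copy of the device.

Label the pairs (time slot, copy) by $i$, in chronological order. Let $\Pi_i$ project onto the records for which pair $i$ is in use, so that $\sum_i\Pi_i\le T/t_0$. Let $O$ be a $\pm1$-valued function of the final record.

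Field commutators are scalars. Step $i$ is therefore $\exp(-iZ\Pi_i\otimes B_i)$, where $B_i$ is the integral of $B(t)$ over the slot, times a phase that depends only on the record. That phase does not affect $\mathcal F=\langle O\rangle$. So $\mathcal F$ depends on the bath only through $\Gamma_{ij}=\langle B_iB_j\rangle$.

Let $S_i$ be $Z\Pi_i$ in the Heisenberg picture just before step $i$, and take $O$ in the Heisenberg picture too. Since the records are kept,

$$\sum_iS_i^2\le T/t_0,\qquad[S_i^2,O]=0 .$$

Expand each step in the eigenvalues $s_i$ of $Z\Pi_i$ on the ket and $s_i'$ on the bra. This writes $\mathcal F$ as a finite linear combination of influence functionals [19],

$$\exp\Big[-\sum_{i>j}(s_i-s_i')(\Gamma_{ij}s_j-\bar\Gamma_{ij}s_j')-\frac12\sum_i\Gamma_{ii}(s_i-s_i')^2\Big].$$

Differentiate along $\dot\Gamma=D+D^\dagger$, with $D$ lower triangular. The result is

$$\dot{\mathcal F}=2\operatorname{Re}\sum_{i\ge j}D_{ij}\langle[S_i,O]S_j\rangle.\tag{S9}$$

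The imaginary part of $D_{ii}$ drops out because $[S_i^2,O]=0$.

*Step 1: adding weak white noise.* Let $w_0=1/(20T)$, and add $w_0t_0$ times the identity to $\Gamma$. Here $D$ is $w_0t_0/2$ times the identity. Equation (S9) and the Cauchy–Schwarz inequality show that $\mathcal F$ changes by at most $2w_0T=1/10$. We do this for both baths.

*Step 2: an operator inequality.* Interpolate linearly between the two regularized covariances, with parameter $\vartheta\in[0,1]$. Let $\mathcal V$ map the $i$th basis vector to the indicator function of its slot, in the copy of $L^2(\mathbb R)$ belonging to its device. Then $\mathcal V^\dagger\mathcal V=t_0$, and

$$\Gamma_\vartheta=\mathcal V^\dagger(\mathcal C_\vartheta+w_0)\mathcal V,\qquad D=\mathcal V^\dagger\mathcal D\mathcal V .$$

Here $\mathcal C_\vartheta$ is convolution with the interpolated correlation function, and its Fourier multiplier is $2\pi\sigma_\vartheta(x)$. The operator $\mathcal D$ is convolution with the difference of the correlation functions restricted to $t>0$, and its multiplier is $-if(x+i0)$. Causality of $\mathcal D$ makes $D$ lower triangular.

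Equation (S8) gives $|f|^2\le(2\pi\sigma_\vartheta+w_0)/(100T)$. Therefore

$$DD^\dagger\le t_0\,\mathcal V^\dagger\mathcal D\mathcal D^\dagger\mathcal V\le\frac{t_0}{100T}\,\Gamma_\vartheta .$$

Take the Cholesky factorization $\Gamma_\vartheta=RR^\dagger$. Then $Y=R^{-1}D$ is lower triangular, and $\|Y\|^2\le t_0/(100T)$.

*Step 3: orthogonality.* Realize the covariance as

$$B_i=\sum_{k\le i}\big(R_{ik}a_k+\bar R_{ik}a_k^\dagger\big),$$

with the modes $a_k$ in vacuum, and let $\psi$ be the initial state. All vectors below lie in the domain of the mode operators, since only finitely many displacements occur. Commuting $a_k^\dagger$ through the steps gives

$$[a_k^\dagger,O]=-i\sum_iR_{ik}[S_i,O].$$

Put $Y_k=\sum_{j\le k}Y_{kj}S_j$. Using $D=RY$ and $\langle\psi|a_k^\dagger=0$, we find

$$\sum_{i\ge j}D_{ij}\langle[S_i,O]S_j\rangle=i\sum_k\langle[a_k^\dagger,O]Y_k\rangle=-i\Big\langle O\psi\,\Big|\sum_ka_k^\dagger Y_k\psi\Big\rangle .$$

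The operator $Y_k$ acts only on the learner's registers and on modes with index below $k$. Hence $a_k^\dagger Y_k\psi$ has one quantum in mode $k$ and none in later modes. These vectors are mutually orthogonal, so

$$\Big\|\sum_ka_k^\dagger Y_k\psi\Big\|^2=\sum_k\|Y_k\psi\|^2\le\|Y\|^2\sum_j\|S_j\psi\|^2\le\frac1{100}.$$

Thus $|\dot{\mathcal F}|\le1/5$. Together with Step 1, the two original values of $\mathcal F$ differ by at most $2/5$. Maximizing over $O$ proves the lemma. ∎

If two admissible baths satisfy Eq. (S8), no estimator can guarantee an error below half the distance between their target values. Otherwise it would distinguish them with probability $2/3$, which requires total variation distance at least $1/3$.

## Lower bounds in Theorems 2 and 3

Set $\xi=0$ and $\delta=L^{-2}$. Write $K'=K\cap[\delta,1/\delta]=\bigcup_j[a_j,b_j]$, and define

$$v(z)=\sum_j\ln\frac{z-b_j}{z-a_j},\qquad f(z)=\alpha\sin(\nu v(z)),\qquad\nu=\frac L{2\pi},\qquad\alpha=\frac\delta{200T}.$$

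The function $v$ is analytic off $K'$, vanishes at infinity, and is real on $\mathbb R\setminus K'$. In the upper half-plane, $\operatorname{Im}v=\pi(1-h_{K'})$.

So $f$ is bounded, is $O(1/z)$ at infinity, and satisfies $f(\bar z)=\overline{f(z)}$. By Cauchy's formula, it is the Stieltjes transform of

$$\delta J(\omega)=\pi^{-1}\operatorname{Im}f(\omega+i0),$$

which is supported on $K'$. On the real axis, $|f|\le\alpha$ off $K'$, and $|f|\le\alpha\cosh(L/2)\le\alpha\sqrt T$ on $K'$.

Take $J_0=(\delta/4)\mathbf 1_{K'}$ and $J_1=J_0+\delta J$. Both lie between $\delta/8$ and $3\delta/8$ on $K'$. They therefore obey Eq. (3) and satisfy Eq. (S8).

**The Green's function.** For fixed $z$ with $\operatorname{Im}z>0$, we have $h_{K'}(z)=h_K(z)+O(\delta)$ and $h_K(z)<1$. Hence

$$|f(z)|\ge\alpha\sinh\frac{L(1-h_{K'}(z))}2\ge c\,\delta\,T^{-[1+h_K(z)]/2}.$$

For real $z\notin K$, instead add to $J_0$ a fixed smooth nonnegative bump, multiplied by $c/T$ and supported inside $K'$ on one side of $z$. The bump's transform is bounded on the real axis and nonzero at $z$. Lemma 3 gives the lower bound $c/T$. This completes the proof of Theorem 2. ∎

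The same argument gives the lower bound for Eq. (9) in the table. The parameter derivatives of $J$, extended by zero to negative frequencies, are uniformly integrable and Lipschitz. Their Stieltjes transforms are thus bounded, so parameters at distance $c/T$ satisfy Eq. (S8).

**The memory kernel.** Now $K'=[\delta,W]$. Let $x_0$ be its center and $w$ its half-width. Put $\beta=2\nu w$ and $k(t)=e^{ix_0t}[C_1(t)-C_0(t)]$. Then

$$\int_0^\infty e^{-yt}k(t)\,dt=-if(x_0+iy)=\alpha\sinh\Big(2\nu\arctan\frac wy\Big).\tag{S10}$$

Let $\Phi_\pm$ be the power-series solutions of the Coulomb equations

$$\Phi_\pm''=(\pm\beta/t-w^2)\Phi_\pm,\qquad\Phi_\pm(0)=0,\qquad\Phi_\pm'(0)=1.$$

They grow at most exponentially. For large $y$, define

$$p_\pm(y)=1\pm\beta\int_0^\infty e^{-yt}\,\frac{\Phi_\pm(t)}t\,dt .$$

The Laplace transform of the differential equation reads $(y^2+w^2)p_\pm'=\mp\beta p_\pm$, with $p_\pm(\infty)=1$. So $p_\pm=\exp[\pm2\nu\arctan(w/y)]$. Comparing with Eq. (S10) gives

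$$k(t)=\frac{\alpha\beta}{2t}\big[\Phi_+(t)+\Phi_-(t)\big],\qquad k(0)=\alpha\beta .$$

The quantity $(\Phi_-')^2+(w^2+\beta/t)\Phi_-^2$ is nonincreasing and tends to one as $t\to0$. Hence $|\Phi_-(t)|\le t$, and

$$|k(0)|+2|k(t)|\ge\alpha\beta\,\Phi_+(t)/t.\tag{S11}$$

The turning point is $t_c=\beta/w^2=L/(\pi w)$. On $(0,t_c]$, the function $\Phi_+$ is positive and convex, so $\Phi_+(t)\ge t$.

Put $\rho=\sqrt{\beta/t-w^2}$ and $r=\Phi_+'/\Phi_+$. Then $r'=\rho^2-r^2$, and $r>\rho$ near zero. At a first contact in $(0,t_c)$ we would have $(r-\rho)'=-\rho'>0$, which is impossible. Thus $r\ge\rho$.

For $t\le t_c$, direct integration gives $\int_0^t\rho=L\psi(t/t_c)$. Also $\int_0^{1/\beta}\rho\le2$. Therefore

$$\Phi_+(t)\ge\beta^{-1}e^{L\psi(t/t_c)-2}\qquad(1/\beta\le t\le t_c).$$

Take $t=\min(\tau,t_c)$. If $t\ge1/\beta$, use Eq. (S11). Otherwise $L\psi(t/t_c)\le2$, and $k(0)$ suffices. In both cases,

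$$\sup_{[0,\tau]}|k|\ge\frac{c\,\alpha}L\,e^{L\psi(\tau/t_c)}.$$

Finally, $\tau/t_c=s(1-\delta/W)$. Since $\psi$ is concave and $\psi(0)=0$, we have $L\psi(\tau/t_c)\ge L\psi(s)-O(1)$. This completes the proof of Theorem 3. ∎

## Warm baths

The noise spectrum has weight $(n+1)\,d\mu$ at $+\omega$ and $n\,d\mu$ at $-\omega$. By Eq. (S1), its total weight is at most $1+6\bar n$. After purification, the bath is the vacuum of modes with frequencies of both signs. Lemma 1 and Proposition 2 therefore apply unchanged. The occupations cancel in

$$G_\sigma(z)+G_\sigma(-z)=\chi(z).$$

**Upper bound.** Apply Proposition 2 at $z$ and $-\bar z$, and add the first estimate to the conjugate of the second. This estimates $\chi(z)$, because the terms in $\xi^2$ cancel.

At real $x$ with distance at least $\delta$ from $K\cup(-K)\cup\{0\}$, the derivation of Eq. (S4) is unchanged. An uncancelled $\xi$ adds only the phase $g\xi\sin(xt)/x=O(g/\delta)$. So $\chi(x)$ is estimated at the Heisenberg limit.

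The proof of Eq. (S7) now applies to $\chi-\hat\chi$, with $K\cup(-K)$ in place of $K$.

Suppose $K\subseteq[0,W]$. The values of $\chi$ on $[W+1,W+2]$ determine $2\omega\,d\mu$, by Stieltjes inversion in $\omega^2$. Neither the admissible measures nor the total-variation limits of their difference quotients have an atom at zero. So the compactness argument from Theorem 1 proves the claim about regular families.

**Lower bound.** Define $v$ using the set $K'\cup(-K')$. It is then odd. Put

$$f=\alpha(\cos\nu v-1),\qquad\alpha=c\delta/T .$$

This function is even, bounded, real on the quiet set, and $O(z^{-2})$ at infinity. It is the change in $\chi$ produced by $\delta J=\pi^{-1}\operatorname{Im}f(\omega+i0)$ on $K'$.

Start from $J_0=(\delta/4)\mathbf 1_{K'}$ with $n_0=\bar n/2$. Choose $n_1$ so that

$$(2n_1+1)(J_0+\delta J)=(2n_0+1)J_0 .$$

Since $\delta J/J_0\to0$ uniformly, $n_1$ lies in $[\bar n/4,\bar n]$ for large $T$.

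The noise density changes by $\pm\delta J/2$ at $\pm\omega$, so $G_\sigma$ changes by $f/2$. On $K'\cup(-K')$, both noise densities are at least a constant times $\delta$. Equation (S8) therefore holds for small $c$.

The bound $|\cos(\nu v)-1|\ge\sinh(\nu\operatorname{Im}v)-1$ gives the claimed exponent for $\operatorname{Im}z>0$. For real $z$, use a smooth bump on one side of $|z|$, with the same adjustment of the occupations. This proves Theorem 4. ∎

## Gapped interacting environments

Let $H_E$ be the environment's Hamiltonian. Since $B$ is bounded, Lemma 1 holds with operator norms in place of number estimates. Proposition 2 holds with the Dyson bound $|A_\ell(g)-1|\le e^{2|g|\ell}-1$. The measure $\mu$ lies on $[m,\infty)$ and has weight at most one, which is all that the continuation argument uses. It remains to replace Proposition 1.

Take $\delta\le m$ and a real $x$ with $|x|\ge\delta$ and $x\le m-\delta$. Use the static Hamiltonians

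$$H_E+g(\xi+B),\qquad H_E-x|1\rangle\langle1|+g\big(|0\rangle\langle1|+|1\rangle\langle0|\big)\otimes B,$$

where $\xi$ has been cancelled in the second as before.

At $g=0$, each has the simple eigenvalue zero, separated by at least $\delta$ from the rest of the spectrum. By analytic perturbation theory for a bounded perturbation [20], this eigenvalue continues to an analytic function $E(g)$ on $|g|\le c\delta$, with $|E|\le\delta/2$. For real $g$, its eigenvector is within $O(|g|/\delta)$ of the unperturbed one. Hence Eq. (S3) holds for all times when $|g|\le c\zeta\delta$.

For the first Hamiltonian, $E'(0)=\xi$. For the second, $E$ is even in $g$, and its $g^2$ coefficient is

$$-\langle\Phi|B(H_E-x)^{-1}B|\Phi\rangle=-G(x).$$

RFE and Eq. (S2), with $u=g$ and $u=g^2$ respectively, give the guarantees of Proposition 1. The arguments for resets, SPAM and regular families are unchanged. This proves Theorem 5. ∎

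## Pseudocode for spectrum learning

**Input:** access to the qubits of a device with a vacuum bath, the set $K$, and the time budget $T$.

1. Estimate $\xi$ by RFE with $S=\pm g$, and cancel it.
2. At each negative node covering $Q$, measure the oscillator probe's energy by RFE and extrapolate to $g=0$.
3. At each positive node covering $Q$, measure $\chi(x)$ with $S=g\cos xt$, and subtract $G(-x)$ obtained as in step 2.
4. At each node covering $I+iy_0$, estimate $G$ with the probe qubit of Proposition 2.
5. Find a measure $\hat\mu$ on $K$ that obeys Eq. (3) and fits all the estimates within their error bounds.

**Output:** $\hat\xi$ and $\hat\mu$, from which $\hat G$ and $\hat C$ follow by Eq. (2).
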